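# On the Relative Succinctness of Normal Logic Programs and Bipolar Abstract Dialectical Frameworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normal logic programs and bipolar abstract dialectical frameworks, each under supported and under stable semantics, can express every antichain of two-valued interpretations without new atoms. So can propositional logic. We ask in which of these five languages a family of antichains can have representations of polynomial size. One restriction is obvious: a small representation under supported semantics gives a small propositional formula. We prove that there is no other restriction if and only if $\mathsf P\not\subseteq\mathsf{NC}^1/\mathrm{poly}$. Under this assumption, all twenty remaining combinations occur. If the polarity of links must be visible in the syntax of acceptance formulas, then all sixteen combinations of the four nonmonotonic languages occur unconditionally, with lower bounds $2^{n^{\Omega(1)}}$ for $n$ atoms.

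## 1 Introduction

Suppose that several knowledge representation languages have the same computational complexity, and that each of them can express the model set needed for an application. Does it still matter which one we take? It does if the smallest knowledge base is short in one language and far too long to write down in another.

Strass (2014) compared the model sets that are expressible over a fixed vocabulary by argumentation frameworks (AFs; Dung 1995), normal logic programs (LPs), abstract dialectical frameworks (ADFs; Brewka and Woltran 2010), bipolar ADFs (BADFs) and propositional logic (PL). With $su$ for supported and $st$ for stable semantics, his expressiveness hierarchy is

$$\mathrm{AF}<_e\mathrm{BADF}^{st}\cong_e\mathrm{ADF}^{st}\cong_e\mathrm{LP}^{st}<_e\mathrm{BADF}^{su}<_e\mathrm{ADF}^{su}\cong_e\mathrm{LP}^{su}\cong_e\mathrm{PL}.$$

He closed by asking for a map of the succinctness of these languages, in the sense of Gogic et al. (1995) and Darwiche and Marquis (2002).

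We draw this map for all languages of the hierarchy whose model existence problem is NP-complete, that is, for all except $\mathrm{ADF}^{st}$. AFs always have at most quadratic size, and $\mathrm{ADF}^{su}$ is polynomially equivalent to PL. This leaves

$$\mathcal L=\{\mathrm{LP}^{su},\ \mathrm{LP}^{st},\ \mathrm{BADF}^{su},\ \mathrm{BADF}^{st},\ \mathrm{PL}\}.$$

All five languages express every $\subseteq$-antichain. We can therefore ask for more than pairwise comparisons:

> For which $\mathcal S\subseteq\mathcal L$ is there a family of antichains that has polynomial-size representations in exactly the languages of $\mathcal S$?

Such a set must contain PL if it contains $\mathrm{LP}^{su}$ or $\mathrm{BADF}^{su}$. Twenty sets satisfy this condition. We prove:

- All twenty sets occur if and only if $\mathsf P\not\subseteq\mathsf{NC}^1/\mathrm{poly}$, that is, if and only if some polynomial-time problem has no polynomial-size formulas (Theorem 9).
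- Suppose that BADFs must be written in *signed* form, in which no acceptance formula contains an atom both negated and unnegated. Then the sixteen sets containing PL occur unconditionally, with lower bounds $2^{n^{\Omega(1)}}$ (Theorem 10).

Under the stated assumption, the four nonmonotonic languages are thus independent. Even knowing that a model set is cheap in three of them gives no polynomial bound in the fourth.

The main work lies in the lower bounds for BADFs. A realisation may choose the polarity of each link freely, and a lower bound has to cover all choices. Starting from a monotone circuit, we build model sets that take this freedom away. For stable semantics, a few additional models force the relevant links to be attacking. For supported semantics, we spread each atom over many copies. A probabilistic argument then shows that certain interpretations can be excluded only by conditions of essentially one polarity. In both cases, a small realisation yields a small formula for the circuit.

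Some parts of the map are known. Lifschitz and Razborov (2006) showed, under the same assumption, that $\mathrm{LP}^{st}$ has no polynomial translation into PL. Strass (2015) translated PL polynomially into $\mathrm{ADF}^{su}$ and showed that these two are exponentially more succinct than $\mathrm{LP}^{su}$. Shen and Zhao (2014) proved that parity needs exponentially large programs with double negation. Parity is not an antichain, so their result does not compare normal programs on sets that these can express. To our knowledge, the position of BADFs relative to logic programs was open under both semantics.

Our constructions use the saturation technique of Eiter and Gottlob (1995). Extracting a monotone computation from a small object is the idea behind monotone interpolation (Krajíček 1997), and Kikot et al. (2012) used monotone lower bounds for query rewriting.

Section 2 fixes notation and collects tools. Section 3 constructs a hard family for each language and then combines the families. Section 4 discusses consequences and limits.

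## 2 Background

A vocabulary $A$ is a finite set of atoms, and an interpretation is identified with its set of true atoms. Formulas are built from atoms, $\top,\bot,\neg,\wedge,\vee$. The *size* of a knowledge base is $|A|$ plus its number of symbols. A knowledge base over $A$ *realises* $X\subseteq2^A$ if its model set is exactly $X$. No atoms are ever projected away.

**Definition 1.** A *family* is a sequence of nonempty antichains $X_k\subseteq2^{A_k}$. It is *small* in a language if the $X_k$ have realisations in that language of size polynomial in $|A_k|$. Its *profile* is the set of languages of $\mathcal L$ in which it is small.

### 2.1 Logic Programs

A normal logic program $P$ is a set of rules $a\leftarrow\beta$, where the body $\beta$ consists of atoms $b$ and negated atoms $\mathit{not}\ b$. Its *completion* (Clark 1978) assigns to each atom $a$ the disjunction $\varphi_a$ of the bodies of the rules for $a$.

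A set $M$ is a *supported model* if, for all $a$, we have $a\in M$ iff $M\models\varphi_a$. It is a *stable model* (Gelfond and Lifschitz 1988) if it is the least model of the *reduct* of $P$. The reduct is obtained by deleting the rules that contain some $\mathit{not}\ b$ with $b\in M$, and then deleting all remaining negated atoms. We write $su(P)$ and $st(P)$ for the two model sets. The set $st(P)$ is an antichain contained in $su(P)$.

For a set $G$ of atoms and $1\le r\le|G|$, let $\mathrm{Ch}(G,r)$ consist of the rules

$$c\leftarrow\mathit{not}\ E\qquad(c\in G,\ E\subseteq G\setminus\{c\},\ |E|=|G|-r),$$

where $\mathit{not}\ E=\{\mathit{not}\ e\mid e\in E\}$. Some rule for $c$ applies iff at most $r-1$ other atoms of $G$ are true. So the supported models of $\mathrm{Ch}(G,r)$ are the $r$-element subsets of $G$, and all of them are stable.

**Lemma 1.** *Let $P_0$ be a program without unnegated body atoms. For each $S\in su(P_0)$, let $P_S$ be a program with $su(P_S)=st(P_S)$, over a common vocabulary disjoint from that of $P_0$. Let $P$ consist of $P_0$ and, for each $S$, the rules of $P_S$ with $S$ added to their bodies. Then*

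$$su(P)=st(P)=\{S\cup M\mid S\in su(P_0),\ M\in su(P_S)\}.$$

*Proof.* The supported models of $P_0$ are stable, so they form an antichain. A supported model of $P$ restricts to some $S\in su(P_0)$, and $S$ enables only the rules that come from $P_S$. The rest of the model is therefore in $su(P_S)$. Conversely, the reduct for $S\cup M$ has the facts $S$, from which it derives exactly $M$. ∎

We say that $P_S$ is *guarded* by $S$.

### 2.2 Abstract Dialectical Frameworks

An ADF $D$ over $A$ has an acceptance formula $\varphi_a$ for each statement $a\in A$. Supported models are defined as for programs. For a supported model $M$, put $Q_0=\emptyset$ and

$$Q_{j+1}=\{a\in M\mid Z\models\varphi_a\text{ for all }Z\text{ with }Q_j\subseteq Z\subseteq M\}.$$

Then $M$ is *stable* if this increasing sequence reaches $M$. This is the definition of Brewka et al. (2013), simplified by the fact that the reduct for a supported model rejects no statement.

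A formula is *unate* if, as a Boolean function, it is weakly increasing or weakly decreasing in each atom. An ADF is *bipolar* if all its acceptance formulas are unate.

A formula is *signed* if negation is applied only to atoms and no atom occurs both negated and unnegated. An ADF is signed (an SADF) if all its acceptance formulas are, and a program is signed if its completion is. Signed formulas are unate, and every unate function has a signed formula. So SADFs are BADFs, and the two classes are equally expressive.

**Lemma 2.**

1. *If $M$ is a stable model of an ADF and $a\in M$, then $M\setminus\{a\}\models\varphi_a$.*
2. *A signed program and its completion, read as an SADF, have the same supported models and the same stable models.*

*Proof.* (1) Choose $j$ with $a\in Q_{j+1}\setminus Q_j$ and take $Z=M\setminus\{a\}$.

(2) The supported models agree by definition. Let $M$ be one and let $Q\subseteq M$. The signed formula $\varphi_a$ holds for all $Q\subseteq Z\subseteq M$ iff it holds when its unnegated atoms are evaluated in $Q$ and its negated atoms in $M$. This says that a rule for $a$ in the reduct applies to $Q$. In that case $a\in M$, since $M$ is supported. Hence the $Q_j$ are the stages in the computation of the least model of the reduct. ∎

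### 2.3 Translations

The supported models of a program or an ADF are the models of $\bigwedge_a(a\leftrightarrow\varphi_a)$, a formula of linear size. So every profile is *closed*, by which we mean that it contains PL if it contains $\mathrm{LP}^{su}$ or $\mathrm{BADF}^{su}$. There are sixteen closed sets with PL and four without.

A formula $\psi$ over a nonempty vocabulary is realised in $\mathrm{ADF}^{su}$ by $\varphi_a=(a\leftrightarrow\psi)$ (Strass 2015). An AF has size $O(|A|^2)$, and the signed program $\{a\leftarrow\mathit{not}\ \{b\mid b\text{ attacks }a\}\mid a\in A\}$ has its stable extensions as both supported and stable models. Thus $\mathrm{ADF}^{su}$ behaves like PL, and every family that AFs can realise has profile $\mathcal L$.

For model sets over disjoint vocabularies, put

$$X\otimes Y=\{M\cup W\mid M\in X,\ W\in Y\}.$$

In all our languages, the union (or conjunction) of realisations of $X$ and $Y$ realises $X\otimes Y$. Lower bounds do not pass to products automatically, so we will prove them for $X\otimes Y$ directly. *Throughout, $Y$ denotes an arbitrary nonempty model set over a disjoint vocabulary.*

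**Lemma 3.** *Let $X\subseteq2^A$ be the model set of $\psi_1\wedge\dots\wedge\psi_r$, where each $\psi_j$ is a signed formula in disjunctive normal form (DNF). Let $T=\{t_1,\dots,t_r\}$ consist of new atoms. Then $X\otimes\{T\}$ is the set of supported models of a signed program of linear size.*

*Proof.* Take the program whose completion is $\varphi_a=a$ for $a\in A$ and $\varphi_{t_j}=\neg t_j\vee\psi_j$. The equivalence $t_j\leftrightarrow\varphi_{t_j}$ holds iff $t_j$ and $\psi_j$ are both true. ∎

### 2.4 Circuits

A *monotone circuit* $C$ has input gates $1,\dots,k$, followed by binary $\wedge$- and $\vee$-gates. The last of these is the output $o$. We write $|C|$ for the number of gates and $\gamma(g)$ for the value of gate $\gamma$ on $g\in\{0,1\}^k$. A formula is *monotone* if it contains no negation. We use three facts.

- **(F1)** Unbounded fan-in circuits of depth three for the parity of $k$ bits have size $2^{\Omega(\sqrt k)}$ (Håstad 1986).
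- **(F2)** There are monotone circuits $C_k$ with $k$ inputs and polynomial size whose functions need monotone formulas of size $2^{k^{\Omega(1)}}$. Raz and McKenzie (1999) prove monotone depth $k^{\Omega(1)}$, and monotone formulas can be balanced (Wegener 1983).
- **(F3)** If $\mathsf P\not\subseteq\mathsf{NC}^1/\mathrm{poly}$, there are monotone circuits $C_k$ with $k$ inputs and polynomial size whose functions have no polynomial-size formulas.

For (F3), take circuits for a problem in $\mathsf P\setminus\mathsf{NC}^1/\mathrm{poly}$, push the negations to the inputs, and treat the negated inputs as new inputs.

Given an atom $u_\gamma$ for each gate, the *gate rules* for $u$ are $u_\gamma\leftarrow u_\alpha,u_{\alpha'}$ if $\gamma=\alpha\wedge\alpha'$, and the two rules $u_\gamma\leftarrow u_\alpha$ and $u_\gamma\leftarrow u_{\alpha'}$ if $\gamma=\alpha\vee\alpha'$.

## 3 Relative Succinctness

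For each of the four nonmonotonic languages, we construct model sets that are cheap in the other three, and we bound their cost in that language from below. Both constructions for BADFs start from the same program.

Let $C$ be a monotone circuit computing $f$. The program $R_C$ has atoms $x_1,\dots,x_k$ and two atoms $u_\gamma,v_\gamma$ for every gate $\gamma$. We abbreviate $u_o$ by $a$. The program consists of the gate rules for $u$, the gate rules for $v$, and

$$
\begin{aligned}
&u_i\leftarrow\mathit{not}\ x_i, &&x_i\leftarrow\mathit{not}\ u_i &&(1\le i\le k),\\
&v_i\leftarrow a,\mathit{not}\ x_i, &&x_i\leftarrow a,\mathit{not}\ v_i &&(1\le i\le k),\\
&u_\gamma\leftarrow a\quad(\gamma\ne o), &&v_o\leftarrow a,\mathit{not}\ v_o.
\end{aligned}
$$

It is signed, its bodies have at most two literals, and no atom occurs unnegated in the body of one of its own rules.

For $g\in\{0,1\}^k$, put $O_g=\{x_i\mid g_i=0\}$ and

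$$
Z_g=O_g\cup\{u_\gamma\mid\gamma\ne o\},\qquad
M_g=\begin{cases}
O_g\cup\{u_\gamma\mid\gamma(g)=1\}&\text{if }f(g)=0,\\
Z_g\cup\{a\}\cup\{v_\gamma\mid\gamma(g)=1\}&\text{if }f(g)=1.
\end{cases}
$$

Then $a\notin Z_g$, we have $a\in M_g$ iff $f(g)=1$, and

$$M_g\subseteq Z_g\ \text{ if }f(g)=0,\qquad Z_g\subseteq M_g\ \text{ if }f(g)=1.\tag{1}$$

The set $Z_g$ can be written down without evaluating the circuit. To evaluate a formula at $Z_g$, we just substitute $\neg g_i$ for $x_i$ and constants for the other atoms.

**Lemma 4.** $su(R_C)=st(R_C)=\{M_g\mid g\in\{0,1\}^k\}$.

*Proof.* Let $M$ be supported, and define $g$ by $g_i=1$ iff $x_i\notin M$.

Suppose $a\notin M$. Then no rule with $a$ in its body applies. By induction over the gates, $u_\gamma\in M$ iff $\gamma(g)=1$, and no $v_\gamma$ is in $M$. So $f(g)=0$ and $M=M_g$.

Suppose $a\in M$. Then all $u_\gamma$ are in $M$. By induction, $v_\gamma\in M$ iff $\gamma(g)=1$, for all $\gamma\ne o$. The last rule forces $v_o\in M$ but cannot support it. So a gate rule supports $v_o$, whence $f(g)=1$ and $M=M_g$.

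Conversely, the reduct for $M_g$ has the facts $u_i$ with $g_i=1$, and so derives all $u_\gamma$ with $\gamma(g)=1$. If $f(g)=0$, it also has the facts $O_g$ and derives nothing else. If $f(g)=1$, it derives $a$. It then derives the remaining $u_\gamma$, the atoms of $O_g$ and the $v_\gamma$ with $\gamma(g)=1$, and nothing else. So $M_g$ is stable. ∎

### 3.1 Stable semantics

For programs an elementary argument suffices, because an atom cannot take part in its own first derivation.

**Proposition 5.** *For each $k$ there is a nonempty antichain $X$ with realisations of size $O(k)$ in $\mathrm{LP}^{su}$, $\mathrm{SADF}^{su}$ and $\mathrm{SADF}^{st}$, such that every program $P$ with $st(P)=X\otimes Y$ has at least $2^k$ rules.*

*Proof.* Use atoms $c$ and $p_i,\bar p_i,q_i,\bar q_i$ for $1\le i\le k$. Let $X'$ consist of the interpretations that contain exactly one of $p_i,\bar p_i$ and exactly one of $q_i,\bar q_i$ for each $i$, and that satisfy $c\leftrightarrow\bigwedge_i(p_i\vee q_i)$. This set is defined by $O(k)$ short clauses together with the signed DNF $c\vee\bigvee_i(\neg p_i\wedge\neg q_i)$.

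Let $X=X'\otimes\{T\}$ as in Lemma 3, which gives the two supported realisations. Under stable semantics, $X$ is realised by the SADF in which $\varphi_c=\bigwedge_i(p_i\vee q_i)$, $\varphi_t=\top$ for $t\in T$, and every other acceptance formula is the negation of the atom's partner.

Now let $st(P)=X\otimes Y$ and fix $W\in Y$. There are $2^k$ stable models with $Y$-part $W$ that contain exactly one of $p_i,q_i$ for each $i$. Each of them contains $c$. The rule that first derives $c$ has a body that is true in the model and does not mention $c$.

Suppose two of these models use the same rule. For some $i$ they differ on all of $p_i,\bar p_i,q_i,\bar q_i$, so the body mentions none of these atoms. In one of the two models, make $p_i,q_i,c$ false and $\bar p_i,\bar q_i$ true. The result lies in $X\otimes Y$ and violates the rule, a contradiction. ∎

Programs have an advantage of their own: one rule for $a$ may use $b$, while another uses $\mathit{not}\ b$. A BADF has to decide on a polarity, and two models suffice to force the decision.

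**Theorem 6.** *Let the monotone circuit $C$ compute $f$. There is a nonempty antichain $X$ with realisations of size polynomial in $|C|$ in $\mathrm{LP}^{su}$, $\mathrm{LP}^{st}$ and $\mathrm{SADF}^{su}$ such that the following holds. If a BADF $D$ of size $s$ has $st(D)=X\otimes Y$, then $f$ has a formula of size $O(s)$. If $D$ is signed, the formula is monotone.*

*Proof.* Let $B$ be the vocabulary of $R_C$. Take a set $G$ of new atoms, consisting of $\mu_0$ and one atom $\mu_b$ for each $b\in B\setminus\{a\}$. Define signed programs over $B$ by

$$P_{\mu_0}=R_C,\qquad P_{\mu_b}=\{a\leftarrow\mathit{not}\ b,\ \ b\leftarrow\mathit{not}\ a\}.$$

Let $P$ consist of $\mathrm{Ch}(G,1)$ and each $P_\mu$ guarded by $\{\mu\}$. By Lemmas 1 and 4, both $su(P)$ and $st(P)$ equal

$$X'=\{M_g\cup\{\mu_0\}\mid g\in\{0,1\}^k\}\ \cup\ \{\{\mu_b,a\},\{\mu_b,b\}\mid b\in B\setminus\{a\}\}.$$

The set $X'$ is defined by the following signed DNFs:

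- clauses stating that exactly one atom of $G$ is true;
- for each rule $b\leftarrow\beta$ of each $P_\mu$, the clause expressing $\mu\wedge\beta\to b$;
- for each $\mu\in G$ and $b\in B$, the disjunction of $\neg\mu$, $\neg b$ and those bodies for $b$ in $P_\mu$ that do not contain $\mathit{not}\ b$.

Let $X=X'\otimes\{T\}$ as in Lemma 3, which gives the two supported realisations. Adding the facts $T$ to $P$ gives the stable one.

Now let $st(D)=X\otimes Y$, and let $W$ be the union of $T$ and a fixed member of $Y$. For each $b\in B\setminus\{a\}$, both $\{\mu_b,a\}\cup W$ and $\{\mu_b,b\}\cup W$ are stable models. Using Lemma 2(1) for the first, we obtain

$$\{\mu_b\}\cup W\models\varphi_a,\qquad\{\mu_b,b\}\cup W\not\models\varphi_a.$$

So $\varphi_a$ is not increasing in $b$. Being unate, it is decreasing in $b$. If it is signed, then $b$ occurs in it only negated.

Let $F(g)$ be the value of $\varphi_a$ at $Z_g\cup\{\mu_0\}\cup W$. If $f(g)=1$, then $\varphi_a$ is true at $(M_g\setminus\{a\})\cup\{\mu_0\}\cup W$ by Lemma 2(1), and (1) gives $F(g)=1$. If $f(g)=0$, then $\varphi_a$ is false at $M_g\cup\{\mu_0\}\cup W$, and (1) gives $F(g)=0$. Thus $F=f$.

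A formula for $F$ arises from $\varphi_a$ by substituting $\neg g_i$ for $x_i$ and constants for all other atoms. In the signed case the negations cancel. ∎

### 3.2 Supported semantics

We first treat $\mathrm{LP}^{su}$ and PL by adapting known arguments to our setting. Part 1 below follows Lifschitz and Razborov (2006). Part 2 uses the depth of the completion, as do Shen and Zhao (2014) and Strass (2015).

**Proposition 7.** *Let $C$ be a circuit of binary $\wedge$- and $\vee$-gates whose inputs are literals over $k$ variables, and let it compute $f\not\equiv0$. There is a nonempty antichain $E(C)$ with realisations of size $O(k+|C|)$ in $\mathrm{LP}^{st}$ and $\mathrm{SADF}^{st}$ such that:*

1. *A formula of size $s$ realising $E(C)\otimes Y$ yields a formula of size $O(s)$ for $f$.*
2. *If $f$ is parity, then $E(C)$ has an $\mathrm{SADF}^{su}$ realisation of size polynomial in $k+|C|$, and every program $P$ with $su(P)=E(C)\otimes Y$ has size $2^{\Omega(\sqrt k)}$.*

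*Proof.* Represent the input literals by atoms $p_i,\bar p_i$, and the other gates by atoms $t_\gamma$, which form a set $T$. Put

$$E(C)=\{\{p_i\mid g_i=1\}\cup\{\bar p_i\mid g_i=0\}\cup T\ \mid\ f(g)=1\}.$$

Consider the signed program that consists of all $\mathrm{Ch}(\{p_i,\bar p_i\},1)$, the gate rules, the rules $t_\gamma\leftarrow t_o$ for $\gamma\ne o$, and $t_o\leftarrow\mathit{not}\ t_o$. Each of its supported models encodes an input $g$ and contains $t_o$, hence all of $T$. The reduct for a set of this form omits the last rule. It derives $t_o$, and then all of $T$, iff $f(g)=1$. So the stable models are $E(C)$, and Lemma 2(2) gives the SADF.

For (1), substitute $g_i$ for $p_i$, $\neg g_i$ for $\bar p_i$, $\top$ for the atoms of $T$, and a member of $Y$ for the remaining atoms.

For (2), take the usual parity formula of size $O(k^2)$ in negation normal form, and let $\pi$ be the result of writing $\bar p_i$ for $\neg p_i$ in it. The SADF with $\varphi_{p_i}=\neg\bar p_i$, $\varphi_{\bar p_i}=\neg p_i$ and $\varphi_t=\neg t\vee\pi$ for $t\in T$ has the supported models $E(C)$.

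Finally, the supported models of any program are defined by one clause per rule and one DNF $\neg b\vee\varphi_b$ per atom. Their conjunction is a circuit of depth three and linear size. The substitution used for (1) turns it into a circuit for parity, so (F1) applies. ∎

The remaining case, $\mathrm{BADF}^{su}$, is the hardest. Lemma 2(1) is no longer available. Any statement may be the one that excludes a given interpretation, and each statement has its own polarities. We will therefore constrain all statements at once.

Let $C$ be a monotone circuit, and let $R$ be the union of $R_C$ and a disjoint copy of it. We mark objects of the copy by primes. By Lemma 4, the supported and the stable models of $R$ are the sets $M_g\cup M'_h$, and we simply call them the models of $R$.

List the atoms of $R$, and insert after each of them a new atom that occurs in no rule. Call the resulting list $b_1,\dots,b_m$, with indices read modulo $m$. Then $m=O(|C|)$.

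Let $K\ge4$. The main atoms of our model set are the *cells* of an array with $m$ rows and $K$ columns. A *colouring* is a surjection $\rho$ from the columns onto $\{1,2,3,4\}$. Each cell takes the colour of its column. A colouring partitions the cells into *groups* of two kinds:

- $G_i$ consists of the cells of colours 1 and 2 in row $i$;
- $H_i$ consists of the cells of colour 3 in row $i$ and those of colour 4 in row $i+1$.

The group $G_i$ stores the value of $b_i$, and $H_i$ ties two consecutive rows together. Let $N_\rho$ be the set of all cells of even colour. For a group $G$ put $d(G)=|G\cap N_\rho|$, so that $0<d(G)<|G|$.

**Definition 2.** A set $N$ of cells is a *$\rho$-code* of $M\subseteq\{b_1,\dots,b_m\}$ if, for all $i$,

$$|N\cap H_i|=d(H_i),\qquad|N\cap G_i|=\begin{cases}d(G_i)+1&\text{if }b_i\in M,\\ d(G_i)&\text{otherwise.}\end{cases}$$

The code is *forbidden* if $a\in M$, $a'\notin M$, and $N$ contains no cell of colour 3.

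Take further atoms $z$, $z'$, and $\sigma_{j,r}$ for each column $j$ and colour $r$. Put $S_\rho=\{\sigma_{j,\rho(j)}\mid1\le j\le K\}$. The set $X(C,K)$ consists of all

$$S_\rho\cup N\cup\{z,z'\}$$

such that $\rho$ is a colouring and $N$ is a non-forbidden $\rho$-code of a model of $R$.

**Theorem 8.** *Let the monotone circuit $C$ with $k$ inputs compute $f$. Then $X(C,K)$ is a nonempty antichain over $(m+4)K+2$ atoms, with realisations of size $2^{O(K)}m$ in $\mathrm{LP}^{su}$, $\mathrm{LP}^{st}$ and $\mathrm{SADF}^{st}$.*

*Suppose that a BADF $D$ with $n$ statements and size $s$ has $su(D)=X(C,K)\otimes Y$, and that*

$$8nm\,(3/4)^{K/2}<1.\tag{2}$$

*Then $f$ has a formula of size $O(ks)$. If $D$ is signed, the formula is monotone.*

*Proof.* The realisations are constructed in Lemma 12 in the Appendix. They show that $X(C,K)$ is an antichain. It is nonempty because $f(0,\dots,0)=0$, so that $R$ has a model without $a$. We prove the second claim in five steps.

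*Step 1: choosing a colouring.* For each statement $c$ of $D$, consider the two formulas

$$c\wedge\neg\varphi_c[c/\top],\qquad\neg c\wedge\varphi_c[c/\bot].$$

We call these $2n$ formulas *violations*. An interpretation is a supported model of $D$ iff it satisfies no violation. The violations are unate and have total size $O(s)$. If $D$ is signed, we push negations inwards, which makes them signed.

For each violation $\kappa$, label every cell *up* or *down*, so that $\kappa$ is increasing in the up cells and decreasing in the down cells. In the signed case, label unnegated cells up and negated cells down. Adding up cells and removing down cells never decreases $\kappa$.

Call a row *up* for $\kappa$ if at least half of its cells are up, and *down* otherwise. A cell is *typical* for $\kappa$ if it has the label of its row. Each row has at least $K/2$ typical cells.

Colour the columns independently and uniformly at random. For a given violation, row and colour, the probability that no typical cell of the row has that colour is at most $(3/4)^{K/2}$. There are $2n\cdot m\cdot4$ such triples. By (2), there is a $\rho$ such that

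> for every violation, every row contains typical cells of all four colours.

This $\rho$ is surjective. Fix it, and fix $W\in Y$. For a set $N$ of cells, write $\kappa(N)$ for the value of $\kappa$ at $S_\rho\cup N\cup\{z,z'\}\cup W$. A code $N$ of a model of $R$ is then forbidden iff $\kappa(N)=1$ for some violation $\kappa$.

Choose a cell $c_i$ of colour 1 in each row $i$, and put

$$N(M)=N_\rho\cup\{c_i\mid b_i\in M\}.$$

This is a code of $M$ with no cell of colour 3.

*Step 2: violations with rows of both kinds.* Suppose that $\kappa$ has both up rows and down rows. Since the rows are ordered cyclically, some up row $i$ is followed by a down row $i+1$.

Let $M$ be a model of $R$. Add to $N(M)$ a typical cell of colour 3 in row $i$, and remove a typical cell of colour 4 in row $i+1$. This does not decrease $\kappa$. Both cells belong to $H_i$, so the result is still a code of $M$. It is not forbidden, so $\kappa$ is false on it. Hence $\kappa(N(M))=0$ for every model $M$ of $R$.

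*Step 3: the other violations.* Call $\kappa$ *rising* if all its rows are up, and *falling* if all are down. Such a violation may still have atypical cells, which we now bypass. Let $J_i=G_i\cap N_\rho$. In each row, choose a set $I_i\subseteq G_i$ of size $d(G_i)$ and a typical cell $e_i\in G_i\setminus I_i$, as follows.

- If $c_i$ is typical, take $I_i=J_i$ and $e_i=c_i$.
- If the row is up and $c_i$ is down, take $I_i=J_i$ and let $e_i$ be a typical cell of colour 1.
- If the row is down and $c_i$ is up, let $e_i$ be a typical cell of colour 2 and take $I_i=(J_i\cup\{c_i\})\setminus\{e_i\}$.

In all three cases, passing from $J_i$ to $I_i$ only adds up cells and removes down cells. The same is true of passing from $J_i\cup\{c_i\}$ to $I_i\cup\{e_i\}$.

For $M\subseteq\{b_1,\dots,b_m\}$, replace the part of $N(M)$ in each $G_i$ by $I_i\cup\{e_i\}$ if $b_i\in M$, and by $I_i$ otherwise. The result is again a code of $M$. Let $\kappa^*(M)$ be the value of $\kappa$ on it. Then

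$$\kappa^*(M)\ge\kappa(N(M)).\tag{3}$$

If $f(g)=0$ or $f(h)=1$, then no code of $M_g\cup M'_h$ is forbidden. Therefore

$$\kappa^*(M_g\cup M'_h)=0\quad\text{if }f(g)=0\text{ or }f(h)=1.\tag{4}$$

A formula for $\kappa^*$ arises from $\kappa$ by substituting $b_i$ for $e_i$ and constants for all other atoms. Since every $e_i$ is typical, $\kappa^*$ is increasing in all atoms if $\kappa$ is rising, and decreasing in all atoms if $\kappa$ is falling. In the signed case, its atoms are all unnegated or all negated, respectively.

*Step 4: one-sided approximations of $f$.* Let $U=f^{-1}(1)$ and $V=f^{-1}(0)$. For $h\in V$ and $g\in U$, define functions of $w\in\{0,1\}^k$ by

$$F_h(w)=\bigvee_{\kappa\text{ falling}}\kappa^*(Z_w\cup M'_h),\qquad
F'_g(w)=\bigwedge_{\kappa\text{ rising}}\neg\kappa^*(M_g\cup Z'_w).$$

Each has a formula of size $O(s)$. In the signed case these formulas become monotone when negations are pushed inwards, because $\neg w_i$ is substituted for $x_i$ and for $x'_i$, respectively. They have three properties.

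(i) *Every $F_h$ is false on $V$.* For $w\in V$ and falling $\kappa$, (1) and (4) give $\kappa^*(Z_w\cup M'_h)\le\kappa^*(M_w\cup M'_h)=0$.

(ii) *Every $F'_g$ is true on $U$.* For $w\in U$ and rising $\kappa$, (1) and (4) give $\kappa^*(M_g\cup Z'_w)\le\kappa^*(M_g\cup M'_w)=0$.

(iii) *For all $g\in U$ and $h\in V$, we have $F_h(g)=1$ or $F'_g(h)=0$.* The code $N(M_g\cup M'_h)$ is forbidden, so it satisfies some violation $\kappa$. By Step 2, $\kappa$ is falling or rising, and by (3), $\kappa^*(M_g\cup M'_h)=1$. If $\kappa$ is falling, then $Z_g\subseteq M_g$ gives $F_h(g)=1$. If it is rising, then $M'_h\subseteq Z'_h$ gives $F'_g(h)=0$.

*Step 5: a formula for $f$.* We use a standard halving argument. For $U_0\subseteq U$ and $V_0\subseteq V$, we construct a formula $\Phi(U_0,V_0)$ that is true on $U_0$ and false on $V_0$. Take $\bot$ if $U_0=\emptyset$, and otherwise $\top$ if $V_0=\emptyset$. If both sets are nonempty, one of the two alternatives in (iii) holds for at least half of the pairs in $U_0\times V_0$.

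- If it is the first, some $F_h$ is true on at least half of $U_0$. Let $U_1$ be the rest of $U_0$, and take $F_h\vee\Phi(U_1,V_0)$. This is correct by (i).
- If it is the second, some $F'_g$ is false on at least half of $V_0$. Let $V_1$ be the rest of $V_0$, and take $F'_g\wedge\Phi(U_0,V_1)$. This is correct by (ii).

Each step makes one recursive call and at least halves one of two sets of size at most $2^k$. So there are at most $2k+1$ steps. The formula $\Phi(U,V)$ computes $f$, has size $O(ks)$, and is monotone in the signed case. ∎

### 3.3 Supported vs. stable semantics

All our lower bounds hold in the presence of a factor $Y$. We can therefore combine the constructions by taking products.

**Theorem 9.** *Every profile is closed. Conversely, all twenty closed subsets of $\mathcal L$ are profiles of families of antichains if and only if $\mathsf P\not\subseteq\mathsf{NC}^1/\mathrm{poly}$.*

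*Proof.* The first statement was shown in Section 2.3.

"only if": Deciding whether a given set is a stable model of a given program is in $\mathsf P$. If $\mathsf P\subseteq\mathsf{NC}^1/\mathrm{poly}$, this problem has polynomial-size formulas. Fixing the inputs that describe the program gives a polynomial-size formula for its stable models. So the closed set $\{\mathrm{LP}^{st}\}$ is not a profile.

"if": Let $C_k$ be the circuits of (F3). To each language we assign a factor.

| Language | Factor | The factor is small in |
|---|---|---|
| $\mathrm{LP}^{st}$ | Proposition 5 | $\mathrm{LP}^{su}$, $\mathrm{SADF}^{su}$, $\mathrm{SADF}^{st}$, PL |
| $\mathrm{BADF}^{st}$ | Theorem 6 for $C_k$ | $\mathrm{LP}^{su}$, $\mathrm{LP}^{st}$, $\mathrm{SADF}^{su}$, PL |
| $\mathrm{LP}^{su}$ | $E(C)$ for a $k$-bit parity circuit of size $O(k)$ | $\mathrm{LP}^{st}$, $\mathrm{SADF}^{su}$, $\mathrm{SADF}^{st}$, PL |
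| $\mathrm{BADF}^{su}$ | $X(C_k,K)$ | $\mathrm{LP}^{su}$, $\mathrm{LP}^{st}$, $\mathrm{SADF}^{st}$, PL |
| PL | $E(C_k)$ | $\mathrm{LP}^{st}$, $\mathrm{SADF}^{st}$ |

Here $K=4+\lceil\lambda\log k\rceil$ for a constant $\lambda$, so that $2^{O(K)}$ is polynomial in $k$.

Let $\mathcal S$ be closed. If $\mathcal S=\mathcal L$, take a family with one model for each $k$. Otherwise let $X_k$ be the product, over disjoint vocabularies, of the factors assigned to the languages outside $\mathcal S$. This is a nonempty antichain.

Let $n$ be its number of atoms. For large $k$ we have $k\le n\le k^eK$ and $m\le k^e$, with a constant $e$ that does not depend on $\lambda$. Hence we can fix $\lambda$ so that (2) holds for all large $k$.

Each factor used is small in every language of $\mathcal S$. For the first four factors this is immediate from the table. The last factor is used only if $\mathrm{PL}\notin\mathcal S$, and then $\mathcal S\subseteq\{\mathrm{LP}^{st},\mathrm{BADF}^{st}\}$ by closedness. So the product is small in every language of $\mathcal S$.

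For a language outside $\mathcal S$, apply the lower bound for its factor, with $Y$ the product of the other factors (or $Y=\{\emptyset\}$ if there are none). For the two program languages, Propositions 5 and 7(2) give exponential bounds. For the other three, small realisations would give polynomial-size formulas for the functions of the $C_k$, by Theorem 6, Theorem 8 or Proposition 7(1). This contradicts (F3). ∎

**Theorem 10.** *For every $\mathcal S\subseteq\{\mathrm{LP}^{su},\mathrm{LP}^{st},\mathrm{SADF}^{su},\mathrm{SADF}^{st}\}$ there is a family of antichains that is small in PL and in every language of $\mathcal S$, and that needs size $2^{n^{\Omega(1)}}$ in each of the four languages outside $\mathcal S$. Here $n\to\infty$ is the number of atoms. No complexity assumption is needed.*

*Proof.* Repeat the previous construction with the circuits of (F2), omitting the last factor. The upper bounds in the table already use signed ADFs. By Theorems 6 and 8, a realisation of size $s$ in an SADF language outside $\mathcal S$ gives a monotone formula of size $O(ks)$ for $C_k$. So $s\ge2^{k^{\Omega(1)}}$ by (F2). The bounds for programs are unchanged, and $n$ is polynomial in $k$. ∎

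Say that one language *translates polynomially* into another if each of its knowledge bases has an equivalent one of polynomial size in the other, over the same vocabulary, whenever it has an equivalent one at all. Figure 1 lists the pairwise consequences of the two theorems.

| from ↓ into → | $\mathrm{LP}^{su}$ | $\mathrm{LP}^{st}$ | $\mathrm{BADF}^{su}$ | $\mathrm{BADF}^{st}$ | PL, $\mathrm{ADF}^{su}$ |
|---|---|---|---|---|---|
| $\mathrm{LP}^{su}$ | = | no | no° | no° | yes |
| $\mathrm{LP}^{st}$ | no | = | no° | no° | no† |
| $\mathrm{BADF}^{su}$ | no | no | = | no° | yes |
| $\mathrm{BADF}^{st}$ | no | no | no° | = | no† |
| PL, $\mathrm{ADF}^{su}$ | no | no | no° | no° | = |

*Figure 1: Existence of polynomial translations. Entries marked ° or † assume $\mathsf P\not\subseteq\mathsf{NC}^1/\mathrm{poly}$. Entries marked ° hold unconditionally if the target must be signed. Every negative entry is witnessed by antichains.*

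It remains to relate these languages to general ADFs under stable semantics.

**Proposition 11.** *Every family that is small in PL or in $\mathrm{BADF}^{st}$ is small in $\mathrm{ADF}^{st}$. If $\mathsf P\not\subseteq\mathsf{NC}^1/\mathrm{poly}$, some family is small in $\mathrm{ADF}^{st}$ and in no language of $\mathcal L$.*

*Proof.* For $\mathrm{BADF}^{st}$ there is nothing to show. Let the models of $\psi$ form a nonempty antichain $X\subseteq2^A$, and put $\varphi_b=b\vee\neg\psi$ for all $b\in A$.

Each $M\in X$ is a supported model. Its proper subsets falsify $\psi$, so $Q_1=M$ and $M$ is stable. A supported model outside $X$ satisfies every $\varphi_b$ and therefore equals $A$. For this model and any $M\in X$, induction gives $Q_j\subseteq M$ for all $j$, since $M$ falsifies $\varphi_b$ for every $b\notin M$. So this model is not stable, and the stable models are exactly $X$.

Each factor in the proof of Theorem 9 is small in PL or in $\mathrm{BADF}^{st}$. The product of all five factors is thus small in $\mathrm{ADF}^{st}$, and its profile is empty. ∎

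## 4 Discussion

Under the assumption of Lifschitz and Razborov, we have determined all combinations in which the NP-complete languages of the expressiveness hierarchy can represent antichains in polynomial size. The result bears little resemblance to the hierarchy. The equally expressive languages $\mathrm{LP}^{st}$ and $\mathrm{BADF}^{st}$ are incomparable in size. Moving up to $\mathrm{BADF}^{su}$ or $\mathrm{LP}^{su}$ can make a knowledge base superpolynomially larger, and so can moving down.

This qualifies a recommendation of Strass (2014), who observed that BADFs or normal programs can replace general ADFs under stable semantics at no loss of expressiveness. By Theorem 10 and Proposition 11, there is a family that is small for general ADFs and exponentially large for programs and for signed ADFs, under both semantics.

For arbitrary BADFs, our lower bounds cannot be made unconditional without progress in complexity theory. Strass's canonical BADF realises a nonempty antichain $X$ under both semantics. It accepts $b$ at $Z$ iff some $M\in X$ contains $Z\cup\{b\}$. If $X$ is given by a formula or a program, this condition is in $\mathsf{NP}$. A superpolynomial BADF lower bound for a family that is small in PL or $\mathrm{LP}^{st}$ would therefore prove $\mathsf{NP}\not\subseteq\mathsf{NC}^1/\mathrm{poly}$.

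Several questions remain. First, we have not determined whether $\mathrm{LP}^{st}$ translates polynomially into $\mathrm{ADF}^{st}$. Under our assumption, this is the only ordered pair of languages in the hierarchy that is left open. Second, we have not optimised the exponents in Theorem 10. Finally, our lower bounds concern a fixed vocabulary, and it would be useful to know how many hidden atoms each separation can withstand.

## Appendix

**Lemma 12.** *There are programs $\Pi$ and $\Pi'$ of size $2^{O(K)}m$ such that $\Pi'$ is signed and*

$$su(\Pi)=st(\Pi)=st(\Pi')=X(C,K).$$

*By Lemma 2(2), the completion of $\Pi'$ therefore realises $X(C,K)$ in $\mathrm{SADF}^{st}$.*

*Proof.* *A program for one colouring.* Fix $\rho$. A *translation* of a body over $b_1,\dots,b_m$ is obtained by replacing

- each atom $b_l$ by some $d(G_l)+1$ cells of $G_l$, and
- each $\mathit{not}\ b_l$ by $\mathit{not}\ E$, for some $E\subseteq G_l$ of size $|G_l|-d(G_l)$.

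The program $R_\rho$ contains $\mathrm{Ch}(G,d(G))$ for every group $G$. In addition, for each rule $b_i\leftarrow\beta$ of $R$ and each translation of $\beta$, it contains the rules of $\mathrm{Ch}(G_i,d(G_i)+1)$ with that translation added to their bodies. We claim that $su(R_\rho)$ and $st(R_\rho)$ both consist of the $\rho$-codes of the models of $R$.

Let $N$ be any set of cells, and put $M=\{b_l\mid|N\cap G_l|>d(G_l)\}$. A body is true in $M$ iff one of its translations is true in $N$. Let $r_i=d(G_i)+1$ if some body for $b_i$ in $R$ is true in $M$, and let $r_i=d(G_i)$ otherwise. A cell of $G_i$ then has an applicable rule iff at most $r_i-1$ other cells of $G_i$ are in $N$. Hence $N$ is supported iff $|N\cap G_i|=r_i$ and $|N\cap H_i|=d(H_i)$ for all $i$. This says exactly that $N$ is a code of $M$ and $M\in su(R)$.

Now let $N$ be such a code. Since $N$ is supported, the reduct for $N$ derives nothing outside $N$. For each group with $|N\cap G|=d(G)$, the cells of $N\cap G$ are facts of the reduct. The other groups are the $G_i$ with $b_i\in M$. As $M$ is stable for $R$, we can treat them by induction along the derivation of $M$.

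Let $b_i\leftarrow\beta$ be the rule that derives $b_i$. Translate each atom $b_l$ of $\beta$ by $N\cap G_l$, which is already derived, and each $\mathit{not}\ b_l$ by $\mathit{not}\ (G_l\setminus N)$. For $c\in N\cap G_i$, add this translation to the rule $c\leftarrow\mathit{not}\ (G_i\setminus N)$ of $\mathrm{Ch}(G_i,d(G_i)+1)$. The resulting rule survives in the reduct and derives $c$. So $N$ is stable, which proves the claim.

*All colourings.* Let $\Pi_0$ consist of $\mathrm{Ch}(\{\sigma_{j,1},\dots,\sigma_{j,4}\},1)$ for each column $j$, and of each $R_\rho$ guarded by $S_\rho$. Assignments of colours that are not surjective guard no rules. By Lemma 1, $su(\Pi_0)=st(\Pi_0)$. The models that contain $S_\rho$ are the sets $S_\rho\cup N$ in which $N$ is a $\rho$-code of a model of $R$.

The program $\Pi_0$ is signed. This is clear for the rules with heads $\sigma_{j,r}$. In the rules for a cell of row $i$, taken over all colourings:

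- the atoms $\sigma_{j,r}$ occur only unnegated;
- unnegated cells lie in rows $l$ such that $b_l$ occurs unnegated in a body for $b_i$;
- negated cells lie in rows $i-1$, $i$, $i+1$, or in rows $l$ such that $b_l$ occurs negated in a body for $b_i$.

The two sets of rows are disjoint. Indeed, $R$ is signed, no atom occurs unnegated in its own bodies, and of any two consecutive atoms in the list, one occurs in no rule.

*Removing the forbidden codes.* For each colouring $\rho$, define the following bodies. A *negative test* is $S_\rho$ together with a translation of $\mathit{not}\ a$. A *positive test* is $S_\rho$ together with either a translation of $a'$ or a single cell of colour 3. A model of $\Pi_0$ satisfies some test iff it has the form $S_\rho\cup N$ with $\rho$ a colouring and $N$ not forbidden. Put

$$
\begin{aligned}
\Pi&=\Pi_0\cup\{z\leftarrow\mathit{not}\ z,\ \ z'\leftarrow z\}\cup\{z\leftarrow\beta\mid\beta\text{ a test}\},\\
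\Pi'&=\Pi_0\cup\{z\leftarrow\mathit{not}\ z,\ \ z'\leftarrow z,\ \ z\leftarrow z'\}\\
&\qquad\cup\{z\leftarrow\beta\mid\beta\text{ a positive test}\}\cup\{z'\leftarrow\beta\mid\beta\text{ a negative test}\}.
\end{aligned}
$$

In $\Pi'$, cells occur only unnegated in the rules for $z$ and only negated in the rules for $z'$. So $\Pi'$ is signed.

Every supported model of either program has the form $M_0\cup\{z,z'\}$ with $M_0\in su(\Pi_0)$. For $\Pi$, such a set is supported iff $M_0$ satisfies a test. For both programs, the reduct for such a set omits $z\leftarrow\mathit{not}\ z$ and derives exactly $M_0$ on the vocabulary of $\Pi_0$. It then derives $z$ and $z'$ iff $M_0$ satisfies a test. This proves the three equalities.

Finally, there are at most $4^K$ colourings, each group has at most $K$ cells, and $R$ has $O(m)$ rules with at most two body literals each. Both programs therefore have size $2^{O(K)}m$. ∎
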